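# Estimation beyond the sample covariance matrix from Rademacher compressive measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample covariance matrix of an arbitrary data set can be estimated without bias from $m$ sparse Rademacher measurements of each sample. This paper asks what else the same measurements determine. Let $q\in\{2,3\}$ be the number of values that an entry of the projection matrix can take. We give an unbiased estimator, with variance bounded independently of the dimension $p$, for every sample moment of order less than $q^m$. This threshold is exact: from order $q^m$ on, every estimator needs a number of samples at least proportional to $p$. The only exceptions are the finitely many sparsity levels at which an even cumulant of order at most $2m$ vanishes.

For whole distributions the answer is different. Distributions with $K$ atoms, and Gaussian mixtures with $K$ components, are identifiable in all dimensions if and only if $m$ is at least of order $\sqrt{\log K}$. This follows from a general inequality: an i.i.d. matrix whose entries have largest atom $\rho$ maps a nonzero signed measure with $K$ atoms to zero with probability at most $e^{C\sqrt{\log K}}\rho^m$.

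## 1 Introduction

Random projections with entries in $\{-1,0,+1\}$ are attractive for acquisition devices because they require only additions and subtractions [2]. Pourkamali-Anaraki [1] showed that they allow unbiased estimation of the sample covariance matrix, with no assumptions on the data, when each sample has its own projection matrix.

The correction used in [1] divides by $m+1+\kappa$, where $m$ is the number of measurements per sample and $\kappa$ is the kurtosis of the entries. This number is zero for a single $\pm1$ measurement. No other estimator can repair the failure, because the data sets $\{\pm\mathbf e_1\}$ and $\{\pm\mathbf e_2\}$ have the same projection on every sign vector. A finite alphabet therefore hides some features of the data, whereas Gaussian projections determine every distribution by the Cramér–Wold theorem. We ask how much is hidden, as a function of $m$.

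The paper makes three contributions:

(i) We construct an unbiased estimator with dimension-free variance for all moments of order below $q^m$.

(ii) We prove a minimax lower bound starting exactly at order $q^m$, under a condition on the cumulants that we also show to be necessary.

(iii) We show that order $\sqrt{\log K}$ measurements per sample are necessary and sufficient to identify a mixture of $K$ points or Gaussians.

Section 2 describes the model and earlier work. Section 3 derives the estimator and summarizes its limits, and Section 4 contains the theorems and proofs. Section 5 works out several small cases.

## 2 Preliminaries

### 2.1 Notation

Vectors and matrices are set in bold, and $\mathbf e_j$ is the $j$-th canonical basis vector. For a multi-index $\alpha$ we write $|\alpha|=\sum_j\alpha_j$, $\alpha!=\prod_j\alpha_j!$ and $\mathbf x^\alpha=\prod_jx_j^{\alpha_j}$. A *form* is a homogeneous polynomial. The rows of $\mathbf R\in\mathbb R^{p\times m}$ are $\mathbf r_1,\dots,\mathbf r_p\in\mathbb R^m$.

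For a signed measure $\nu$ on $\mathbb R^p$, its image under $\mathbf x\mapsto\mathbf R^T\mathbf x$ is denoted by $\mathbf R^T\nu$. We say that $\mathbf R$ *annihilates* $\nu$ if $\mathbf R^T\nu=0$. The positive constants $c$ and $C$ may change from line to line, but never depend on $n$, $p$ or the data.

### 2.2 Problem formulation

The samples $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ are fixed. We observe the pairs $(\mathbf R_i,\mathbf R_i^T\mathbf x_i)$, where the matrices $\mathbf R_i\in\mathbb R^{p\times m}$ are independent. Unless stated otherwise, their entries are i.i.d. and equal to $-1,0,+1$ with probabilities $\frac1{2s},1-\frac1s,\frac1{2s}$, where $s\ge1$.

Let $A$ be the support of one entry, and put

$$q=|A|,\qquad N=q^m .$$

Thus $q=2$ if $s=1$ and $q=3$ if $s>1$, and $N$ is the number of possible rows. We write $\pi$ for the law of a row.

The sample moments are $M_\alpha=\frac1n\sum_i\mathbf x_i^\alpha$. Those of order two are the entries of the sample covariance matrix. The difficulty of order $k$ is measured by

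$$\mathcal E_k(n,p)=\max_{|\alpha|=k}\ \inf_{\widehat M}\ \sup_{\|\mathbf x_i\|_2\le1}\mathbb E\big(\widehat M-M_\alpha\big)^2,$$

where the infimum is over all estimators, biased or not. Averaging an estimator over $j$ batches and using convexity gives

$$\mathcal E_k(jn,p)\le\mathcal E_k(n,p).\tag{1}$$

Let $\kappa_{2j}$ be the cumulant of order $2j$ of one entry. We call $s$ *exceptional* if one of $\kappa_2,\kappa_4,\dots,\kappa_{2m}$ is zero. All even moments equal $1/s$, so $s^j\kappa_{2j}$ is a monic polynomial in $s$ of degree $j-1$. Hence at most $m(m-1)/2$ values of $s$ are exceptional.

The dense case $s=1$ is never exceptional, since there $\kappa_{2j}=4^j(4^j-1)\mathrm B_{2j}/(2j)$, and the Bernoulli numbers $\mathrm B_{2j}$ are nonzero. The value $s=3$, at which the kurtosis $\kappa=s-3$ vanishes, is exceptional for every $m\ge2$.

Finally, a class of distributions is *identifiable* if the law of $(\mathbf R,\mathbf R^T\mathbf x)$, with $\mathbf x$ independent of $\mathbf R$, determines the law of $\mathbf x$ within the class.

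### 2.3 Relation to prior work

Second moments are treated in [1] for i.i.d. projections and in [3] for uniformly random subspaces. For higher moments, the closest works are those of Bodmann, Ehler and Gräf [4] and Botosaru and Powell [5]. By their criterion, moments of order $k$ are identified exactly when no nonzero form of degree $k$ vanishes on all the measurement subspaces. The same condition governs ridge function approximation [6]. For one measurement per sample, Hermann and Holzmann [7] show that three values per regressor identify the covariance, while two do not.

Identification below order $q^m$ follows easily from this criterion. However, the criterion says nothing about how the sample size must grow with $p$, and it depends only on the support of $\mathbf R$. The threshold in Theorem 2 also depends on the probabilities.

For finite mixtures, the Heppes theorem [8] and its extension to Gaussian mixtures [9] find a projection under which one component collides with no other. For i.i.d. matrices, that argument bounds the probability of annihilation by $(K-1)\rho^m$ and requires $m$ of order $\log K$. Theorem 3 replaces the factor $K-1$ by $e^{C\sqrt{\log K}}$, which is optimal up to the value of $C$.

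Several tools are borrowed:

- Correlating with orthogonal polynomials goes back at least to Lee and Schetzen [10].
- The finiteness argument for weighted power sums in Lemma 1 is familiar from Sergeev and Veselov [11].
- Proposition 1 applies the counting condition of [5].
- Lemma 2(c) adapts the cone-size argument from polynomial identity testing [12].
- The pigeonhole argument in Theorem 4(b) follows Alpers and Larman [13].

## 3 The proposed unbiased moment estimator

### 3.1 Compressive moment estimation

Consider one sample $\mathbf x$ with measurements $\mathbf y=\mathbf R^T\mathbf x$. We combine the measurements into one number:

$$u=\sum_{l=1}^mq^{l-1}y_l=\sum_{j=1}^p\xi_jx_j,\qquad \xi_j=\sum_{l=1}^mq^{l-1}r_{jl}.$$

The variables $\xi_j$ are known, i.i.d., centered, and bounded by $N$. Signed binary and balanced ternary expansions of length $m$ are unique, so each $\xi_j$ takes exactly $N$ values.

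Gram–Schmidt orthogonalization therefore gives polynomials $h_0=1,h_1,\dots,h_{N-1}$, with $\deg h_d=d$, such that

$$\mathbb E[\xi^eh_d(\xi)]=0\quad(e<d),\qquad\mathbb E[\xi^dh_d(\xi)]=1.\tag{2}$$

Write $u_i$ and $\xi_{ij}$ for the quantities belonging to sample $i$. If $|\alpha|=k$ and all $\alpha_j<N$, we define

$$\widehat M_\alpha=\frac{\alpha!}{k!}\cdot\frac1n\sum_{i=1}^nu_i^k\prod_{j=1}^ph_{\alpha_j}(\xi_{ij}).\tag{3}$$

This estimator needs one pass over the measurements and reads at most $k$ rows of each $\mathbf R_i$.

### 3.2 Limits of estimation via sparse random projections

The construction stops at order $N$ because $h_N$ does not exist. Since (3) discards most of the observation, one might expect a better estimator to go further. Theorem 2 shows that, unless $s$ is exceptional, none does so at a dimension-free rate. For non-exceptional $s$ and large $p$, the results on moments are as follows.

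| Order $k$ | Minimax error $\mathcal E_k(n,p)$ |
|---|---|
| $k<q^m$ | at most $C/n$ |
| $k\ge q^m$ | at least $c\min(1,p/n)$ |
| $k\ge m(m+1)q^{m+1}$ | at least $c$, for all $n$ |

This might suggest that only about $q^m$ atoms can be resolved. Theorem 4 shows that the true number is $q^{\Theta(m^2)}$.

## 4 Theoretical results

### 4.1 Sample moments

In this subsection, constants may depend on $k$, $m$ and $s$.

**Theorem 1.** *The estimator (3) is unbiased for every data set. If all $\|\mathbf x_i\|_2\le1$, its variance is at most $C/n$. In particular, $\mathcal E_k(n,p)\le C/n$ for $k<N$.*

*For $k<N$ and any unit vector $\mathbf v$, the same conclusions hold for the estimator $\sum_{|\alpha|=k}\frac{k!}{\alpha!}\mathbf v^\alpha\widehat M_\alpha$ of $\frac1n\sum_i\langle\mathbf v,\mathbf x_i\rangle^k$.*

**Proof.** The summands in (3) are independent, so it suffices to consider one. We have

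$$\mathbb E\Big[u^k\prod_jh_{\alpha_j}(\xi_j)\Big]=\sum_{|\beta|=k}\frac{k!}{\beta!}\,\mathbf x^\beta\prod_j\mathbb E[\xi^{\beta_j}h_{\alpha_j}(\xi)].$$

By (2), a term vanishes unless $\beta_j\ge\alpha_j$ for all $j$, which forces $\beta=\alpha$. This proves unbiasedness.

If $\|\mathbf x\|_2\le1$, Hoeffding's inequality gives $\mathbb Eu^{4k}\le C$. The product in (3) is bounded, since at most $k$ of its factors differ from $1$. The variance bound follows.

For the last statement, the summand is $u^kG$, where $G$ is the coefficient of $\zeta^k$ in

$$\prod_j(1+W_j),\qquad W_j=\sum_{d=1}^k(\zeta v_j)^dh_d(\xi_j).$$

For $|\zeta|=1$, the $W_j$ are independent and centered, and $|W_j|\le C|v_j|$. Hence $\mathbb E|1+W_j|^4\le1+Cv_j^2$. Cauchy's formula and Jensen's inequality give $\mathbb EG^4\le e^C$. The Cauchy–Schwarz inequality now bounds $\mathbb E[u^{2k}G^2]$. ∎

The lower bound rests on an algebraic identity. For $\mathbf a\in A^m$ and integers $z\ge0$, define the following functions of $\mathbf t\in\mathbb R^m$:

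$$X_{\mathbf a}=e^{\langle\mathbf a,\mathbf t\rangle},\qquad\Phi_z=\sum_{\mathbf a}\pi(\mathbf a)X_{\mathbf a}^z,\qquad\tau_j=\sum_{l=1}^mt_l^{2j}.$$

The functions $\tau_1,\dots,\tau_m$ are algebraically independent and generate the symmetric polynomials in $t_1^2,\dots,t_m^2$. By the definition of cumulants, near $\mathbf t=\mathbf 0$ we have

$$\Phi_z=\exp\Big(\sum_{j\ge1}\frac{\kappa_{2j}z^{2j}}{(2j)!}\,\tau_j\Big).\tag{4}$$

**Lemma 1.** *Suppose that $s$ is not exceptional, and let $\mathcal B=\mathbb R[\Phi_1,\dots,\Phi_N]$. There is $g\in\mathcal B$ with $g(\mathbf 0)=1$ such that all coefficients of the polynomial*

$$Q(T)=g\prod_{\mathbf a\in A^m}(T-X_{\mathbf a})$$

*belong to $\mathcal B$.*

**Proof.** If $s=1$, then $N\Phi_z$ is the $z$-th power sum of the $X_{\mathbf a}$. Newton's identities give the claim with $g=1$.

Let $s>1$. Put $\mathcal L=\mathbb R[X_{\mathbf a}:\mathbf a\in A^m]=\mathbb R[e^{\pm t_1},\dots,e^{\pm t_m}]$. Let $\mathcal S\subset\mathcal L$ consist of the functions invariant under permutations and sign changes of the $t_l$. This is the polynomial ring in the $m$ functions $\sum_l(\cosh t_l-1)^j$, $1\le j\le m$. It contains $\mathcal B$ and the coefficients of $\prod_{\mathbf a}(T-X_{\mathbf a})$.

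Let $\mathfrak b\subset\mathcal B$ and $\mathfrak s\subset\mathcal S$ be the ideals of functions vanishing at $\mathbf 0$. It suffices to find $g\in1+\mathfrak b$ with $g\mathcal S\subset\mathcal B$.

*Step 1: $\mathcal S$ is a finitely generated $\mathcal B$-module, and $\mathfrak s^d\subset\mathfrak b\mathcal S$ for some $d$.*

Put $Y_{\mathbf a}=X_{\mathbf a}-1$ and $\Psi_j=\sum_{\mathbf a}\pi(\mathbf a)Y_{\mathbf a}^j$ for $1\le j\le N$. The binomial theorem shows that $\Psi_j\in\mathfrak b$.

Regarded as forms in $N$ free variables $Y_{\mathbf a}$, the $\Psi_j$ have no common complex zero other than the origin. Indeed, at such a zero we could group equal nonzero coordinates. Their total weights, which are positive, would form a kernel vector of an invertible Vandermonde matrix.

By the Nullstellensatz, there is $d$ such that every monomial in the $Y_{\mathbf a}$ of degree at least $d$ equals $\sum_j\Psi_jG_j$, where the $G_j$ are real forms of lower degree. Therefore the monomials of degree less than $d$ generate $\mathcal L$ as a $\mathcal B$-module, and $\mathfrak s^d\subset\mathfrak b\mathcal L$. Averaging over permutations and sign changes is a $\mathcal B$-linear projection of $\mathcal L$ onto $\mathcal S$. Applying it gives both claims.

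*Step 2: $\mathfrak s=\mathfrak b\mathcal S+\mathfrak s^2$.*

The Taylor series of any $F\in\mathfrak s$ is a unique formal series in $\tau_1,\dots,\tau_m$. Let $\lambda(F)\in\mathbb R^m$ list its linear coefficients. The map $\lambda$ vanishes on $\mathfrak s^2$.

For $j>m$, homogeneity shows that $\tau_j$, written as a polynomial in $\tau_1,\dots,\tau_m$, has no constant or linear term. Hence (4) gives

$$\lambda(\Phi_z-1)=\Big(\frac{\kappa_{2j}z^{2j}}{(2j)!}\Big)_{j=1}^m .$$

Since $s$ is not exceptional, these vectors are linearly independent for $z=1,\dots,m$. The space $\mathfrak s/\mathfrak s^2$ has dimension $m$, so it is spanned by the $\Phi_z-1$.

*Step 3: conclusion.*

Iterating Step 2 and using Step 1 gives $\mathfrak s=\mathfrak b\mathcal S+\mathfrak s^d=\mathfrak b\mathcal S$. Since $\mathcal S=\mathbb R+\mathfrak s$, the finitely generated module $\mathcal M=\mathcal S/\mathcal B$ satisfies $\mathfrak b\mathcal M=\mathcal M$. Nakayama's lemma [14, Corollary 2.5] states that such a module is annihilated by some $g\in1+\mathfrak b$. ∎

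**Theorem 2.**

*(a) Suppose that $s$ is not exceptional and $k\ge N$. There is $p_0=p_0(k,m,s)$ such that, for all $p\ge p_0$ and all $n$,*

$$\mathcal E_k(n,p)\ge c\min(1,p/n).$$

*(b) If $s$ is exceptional, then $\mathcal E_N(n,p)\le C/n$ for all $n$ and $p$.*

**Proof of (a).** We construct two data distributions whose first coordinates have different $k$-th moments but whose measurements are nearly indistinguishable.

By Lemma 1, padding products with $\Phi_0=1$, we can write

$$Q(T)=\sum_{\mathbf z}w(\mathbf z)\,T^{z_0}\Phi_{z_1}\cdots\Phi_{z_L}.$$

Here $\mathbf z=(z_0,\dots,z_L)$ ranges over $\{0,\dots,N\}^{L+1}$. The real weights $w$ and the integer $L\ge1$ depend only on $m$ and $s$.

Setting $\mathbf t=\mathbf 0$ gives $\sum_{\mathbf z}w(\mathbf z)T^{z_0}=(T-1)^N$. Therefore $\sum_{\mathbf z}w(\mathbf z)=0$, and

$$\sum_{\mathbf z}w(\mathbf z)z_0^k=\sum_{j=0}^N(-1)^{N-j}\binom Njj^k>0,\tag{5}$$

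because the middle expression counts the surjections from a $k$-set onto an $N$-set. Let $w^+$ and $w^-$ be the positive and negative parts of $w$, divided by their common mass.

Next, set $T=X_{\mathbf a}$, which is a root of $Q$. Let $\mathbf a_1,\dots,\mathbf a_L$ be independent with law $\pi$, and independent of $\mathbf z$. The identity $Q(X_{\mathbf a})=0$ equates two moment generating functions. It shows that, for every fixed $\mathbf a\in A^m$,

$$z_0\mathbf a+\sum_{j=1}^Lz_j\mathbf a_j\quad\text{has the same law under }\mathbf z\sim w^+\text{ and }\mathbf z\sim w^-.\tag{6}$$

Choose $L$ disjoint blocks of $b=\lfloor(p-1)/L\rfloor$ coordinates from $\{2,\dots,p\}$. Independently, let $I_j$ be uniform on block $j$. Let $\mu^\pm$ be the law of

$$\mathbf x=\eta\Big(z_0\mathbf e_1+\sum_{j=1}^Lz_j\mathbf e_{I_j}\Big),\qquad\mathbf z\sim w^\pm,\qquad\eta=\frac1{N\sqrt{L+1}}.$$

Both laws are supported in the unit ball. By (5), the gap $\Delta=\int x_1^k\,d(\mu^+-\mu^-)$ is positive and independent of $p$.

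Let $P^\pm$ be the corresponding laws of $(\mathbf R,\mathbf R^T\mathbf x)$. Given $\mathbf R$, the rows $\mathbf r_{I_j}$ are independent, and $\mathbf r_{I_j}$ follows the empirical law $\widehat\pi_j$ of the rows in block $j$. In the expression for $\mathbf R^T\mathbf x$, replace these rows by fresh rows $\mathbf a_j$. By (6), the resulting law $P^*$ is the same for both signs. The data-processing inequality gives

$$\mathrm{KL}(P^\pm\|P^*)\le\sum_{j=1}^L\mathbb E\,\mathrm{KL}(\widehat\pi_j\|\pi)\le\sum_{j=1}^L\mathbb E\,\chi^2(\widehat\pi_j\|\pi)=\frac{L(N-1)}b.$$

The squared Hellinger distance $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ is at most $\mathrm{KL}(P\|P')$. By the triangle inequality, $H^2(P^+,P^-)\le4LN/b$.

For $0\le\varepsilon\le1$, let $\mu_\varepsilon=\frac{1+\varepsilon}2\mu^++\frac{1-\varepsilon}2\mu^-$, with observation law $P_\varepsilon$. Then

$$\mathrm{KL}(P_\varepsilon\|P_0)\le\chi^2(P_\varepsilon\|P_0)=\frac{\varepsilon^2}2\sum\frac{(P^+-P^-)^2}{P^++P^-}\le\varepsilon^2H^2(P^+,P^-).$$

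Suppose first that $n\ge n_0=\lceil b/(8LN)\rceil$, and take $\varepsilon^2=b/(8LNn)$. Draw the data i.i.d. from $\mu_0$ or from $\mu_\varepsilon$. The two laws of the $n$ observations have divergence at most $1/2$, and hence total variation distance at most $1/2$ by Pinsker's inequality.

The two means of $x_1^k$ differ by $\varepsilon\Delta/2$. Thus any estimator misses the mean by at least $\varepsilon\Delta/4$, with probability at least $1/4$, under one of the two laws. The sample moment differs from its mean by at most $n^{-1/2}$ in root mean square. Consequently,

$$\sqrt{\mathcal E_k(n,p)}\ge\frac{\varepsilon\Delta}8-\frac1{\sqrt n}\ge c\sqrt{\frac pn}$$

once $p\ge p_0$. If $n<n_0$, apply this bound to a multiple of $n$ in $[n_0,2n_0]$ and use (1). ∎

**Proof of (b).** Here $s>1$, and $\kappa_{2j_0}=0$ for some $j_0\le m$. By Theorem 1 and symmetry, only the monomial $x_1^N$ remains to be treated.

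Let $\mathcal A$ be the algebra generated by those $\tau_j$, $j\ge1$, for which $\kappa_{2j}\ne0$. By homogeneity and algebraic independence, $\tau_{j_0}\notin\mathcal A$. With $\mathbf y=\mathbf R^T\mathbf x$, we have

$$\mathbb E\big[\langle\mathbf t,\mathbf y\rangle^N\mid\mathbf r_1=\mathbf a\big]=\sum_{i=0}^N\binom Ni\big(x_1\langle\mathbf a,\mathbf t\rangle\big)^{N-i}F_i(\mathbf t),\tag{7}$$

where $F_i$ is the $i$-th moment of $\sum_{l\ge2}x_l\langle\mathbf r_l,\mathbf t\rangle$. The odd cumulants of this sum vanish, and the even ones equal $\kappa_{2j}\tau_j\sum_{l\ge2}x_l^{2j}$. Hence $F_i$ is a form of degree $i$ in $\mathcal A$, and $F_0=1$.

Consider the finite-dimensional space of functions of $(\mathbf a,\mathbf t)\in A^m\times\mathbb R^m$ that are forms of degree $N$ in $\mathbf t$. Let $\mathcal W$ be the span of the functions $\langle\mathbf a,\mathbf t\rangle^{N-i}F(\mathbf t)$, where $F\in\mathcal A$ is a form of degree $i$ and $1\le i\le N$.

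We claim that $\langle\mathbf a,\mathbf t\rangle^N\notin\mathcal W$. Otherwise, some monic polynomial of degree $N$ over $\mathcal A$ would have the $N$ distinct linear forms $\langle\mathbf a,\mathbf t\rangle$ as its roots. By Newton's identities, all their power sums would lie in $\mathcal A$. So would all cumulants of $\langle\mathbf a,\mathbf t\rangle$ under the *uniform* law on $A^m$. But the cumulant of order $2j_0$ is

$$\frac{(9^{j_0}-1)\mathrm B_{2j_0}}{2j_0}\,\tau_{j_0},$$

which is not in $\mathcal A$. This proves the claim.

Choose a linear functional $\Lambda$ that vanishes on $\mathcal W$ and equals $1$ on $\langle\mathbf a,\mathbf t\rangle^N$. Define the statistic

$$Z=\frac1{\pi(\mathbf r_1)}\,\Lambda\Big[(\mathbf a,\mathbf t)\mapsto\mathbf 1\{\mathbf a=\mathbf r_1\}\langle\mathbf t,\mathbf y\rangle^N\Big].$$

Its expectation is $\Lambda$ applied to (7), which equals $x_1^N$. Since $\Lambda$ does not depend on $p$, we have $|Z|\le C\|\mathbf y\|_2^N$, and Hoeffding's inequality gives $\mathbb EZ^2\le C$. Averaging $Z$ over the samples proves (b). ∎

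At an order larger only by a factor $O(m^2)$, no sample size suffices.

**Proposition 1.** *For every $s\ge1$, if $p\ge m(m+1)$ and $k\ge m(m+1)q^{m+1}$, then $\mathcal E_k(n,p)\ge c$ for all $n$.*

**Proof.** Padding with zeros, we may assume that $p=m(m+1)$. Forms of degree $k$ on $\mathbb R^p$ make up a space of dimension $\binom{k+p-1}{p-1}$. For each of the $q^{mp}$ matrices $\mathbf R$, the identity $f(\mathbf R\mathbf t)\equiv0$ imposes $\binom{k+m-1}{m-1}$ linear conditions on $f$. The ratio of these two binomial coefficients is

$$\prod_{j=m}^{p-1}\Big(1+\frac kj\Big)>\Big(\frac kp\Big)^{m^2}\ge q^{mp}.$$

So some nonzero form $f$, with coefficients $f_\alpha$, satisfies all the conditions.

Let $\psi$ be a smooth probability density supported in the unit ball, and let $\nu$ have density $f(\partial)\psi$. The Fourier transform of $\nu$ is a multiple of $f$, so every $\mathbf R$ annihilates $\nu$. For $|\alpha|=k$, integration by parts gives $\int\mathbf x^\alpha d\nu=(-1)^k\alpha!f_\alpha$.

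The normalized positive and negative parts of $\nu$ thus have the same observation law, while one of their moments of order $k$ differs by some $\Delta>0$. Drawing the data from either one gives $\sqrt{\mathcal E_k(n,p)}\ge\Delta/2-n^{-1/2}$. Applying this to multiples of $n$ and using (1) removes the last term. ∎

### 4.2 Distributions with finitely many components

Let $\nu$ be a nonzero signed measure on $\mathbb R^p$ whose support $U$ has at most $K$ points. Let $V(\mathbf v)$ be the number of values taken by $\langle\mathbf v,\cdot\rangle$ on $U$.

Polynomials interpolate on $U$, so there is a least degree $d$ at which $\nu$ has a nonzero moment. Define the nonzero form

$$f(\boldsymbol\xi)=\int\langle\boldsymbol\xi,\mathbf x\rangle^d\,d\nu(\mathbf x).$$

For $|\alpha|=d$, the monomial $\boldsymbol\xi^\alpha$ occurs in $f$ exactly when $\int\mathbf x^\alpha d\nu\ne0$.

**Lemma 2.**

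*(a) If $\mathbf R$ annihilates $\nu$, then $f(\mathbf R\mathbf t)=0$ for all $\mathbf t$.*

*(b) Every monomial $\boldsymbol\xi^\alpha$ of $f$ satisfies $\alpha_i<V(\mathbf e_i)$ for all $i$.*

*(c) If $V(\mathbf e_i)\le V_0$ for all $i$ in a set $I$, then $f$ has total degree at most $V_0\log_2K$ in the variables indexed by $I$.*

**Proof.** Part (a) follows from $\langle\mathbf R\mathbf t,\mathbf x\rangle=\langle\mathbf t,\mathbf R^T\mathbf x\rangle$.

For (b), suppose that $\alpha_i\ge V(\mathbf e_i)$. Then $\mathbf x^\alpha$ agrees on $U$ with a polynomial of lower degree, so its integral is zero.

For (c), order the multi-indices first by total degree, then by degree outside $I$, and then lexicographically. This order is compatible with addition. Let $\alpha$ be the first multi-index with $\int\mathbf x^\alpha d\nu\ne0$. Among the monomials of $f$, it has the largest degree in $I$.

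The functions $\mathbf x^\beta$ with $\beta\le\alpha$ coordinatewise are linearly independent on $U$. To see this, suppose that a nontrivial combination vanishes on $U$, and let $\beta$ be the last index occurring in it. Multiply by $\mathbf x^{\alpha-\beta}$ and integrate. Only a nonzero multiple of $\int\mathbf x^\alpha d\nu$ remains, which is a contradiction.

Hence $\prod_i(\alpha_i+1)\le K$, so at most $\log_2K$ entries of $\alpha$ are nonzero. Together with (b), this gives (c). ∎

The next theorem holds for a general distribution of the entries and needs no moment assumption.

**Theorem 3.** *Let $\mathbf R\in\mathbb R^{p\times m}$ have i.i.d. entries satisfying $\mathbb P(r_{11}=a)\le\rho$ for all $a$, where $0<\rho<1$. Let $K\ge2$. For every nonzero signed measure $\nu$ on $\mathbb R^p$ supported on at most $K$ points,*

$$\mathbb P(\mathbf R^T\nu=0)\le e^{C\sqrt{\log K}}\rho^m,\tag{8}$$

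*where $C$ depends only on $\rho$.*

**Proof.** The Kolmogorov–Rogozin inequality [15] implies that a sum of $\ell$ independent real variables, each with all atoms at most $\rho$, has all atoms at most $C_0/\sqrt{\ell(1-\rho)}$. Here $C_0$ is an absolute constant. Fix $\ell=\ell(\rho)\ge1$ for which this bound is at most $\rho/2$.

Let $B\ge2$, and put $D=\ell\rho^{-\ell}+B^{\ell+1}\log_2K$. We prove by induction on $m$ that, for every integer $j\ge0$ and every nonzero $\nu$ with at most $\min(K,B^j)$ atoms,

$$\mathbb P(\mathbf R^T\nu=0)\le D\,(2/\rho)^j\rho^m.\tag{9}$$

For $m=0$ the right side is at least $1$. Let $m\ge1$. Call coordinate $i$ *rich* if $V(\mathbf e_i)>B^{\ell+1}$.

*Case 1: fewer than $\ell$ coordinates are rich.*

Let $J$ be the set of rich coordinates, and let $\mathbf R_J$ be the corresponding rows. A random row lies in a given subspace of dimension $e$ with probability at most $\rho^{m-e}$, because some $e$ coordinates determine the others on that subspace [16]. Thus the rows of $\mathbf R_J$ are linearly dependent with probability at most $\ell\rho^{m-\ell}$.

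Condition on a value of $\mathbf R_J$ with independent rows, and treat $t_1,\dots,t_m$ as indeterminates. Substitute $\mathbf R_J\mathbf t$ for the variables of $f$ indexed by $J$. Since $\mathbf R_J$ has full row rank, the result is a nonzero polynomial in the other variables over the field $\mathbb R(\mathbf t)$. By Lemma 2(c), its degree is at most $B^{\ell+1}\log_2K$.

The field elements $\langle\mathbf r_i,\mathbf t\rangle$, $i\notin J$, are independent, and each takes any given value with probability at most $\rho^m$. By the Schwartz–Zippel lemma, the polynomial vanishes at them with probability at most its degree times $\rho^m$. Lemma 2(a) now gives $\mathbb P(\mathbf R^T\nu=0)\le D\rho^m$.

*Case 2: at least $\ell$ coordinates are rich.*

In this case $j\ge1$. Let $\mathbf c$ be the first column of $\mathbf R$. We claim that

$$\mathbb P\big(V(\mathbf c)\le B\big)\le\rho/2.\tag{10}$$

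Let $J$ be a set of exactly $\ell$ rich coordinates, and condition on the entries of $\mathbf c$ outside $J$. Let $\Gamma$ be the set of vectors $\mathbf v$ that agree with $\mathbf c$ outside $J$ and satisfy $V(\mathbf v)\le B$. We may assume that $\Gamma$ is nonempty.

Its affine hull is spanned by at most $\ell+1$ points of $\Gamma$ and is parallel to a subspace $W\subset\mathbb R^J$. Every $\mathbf w\in W$ is a linear combination of these points. So $\langle\mathbf w,\mathbf x\rangle$ is determined by at most $\ell+1$ inner products, each taking at most $B$ values on $U$. Hence $V(\mathbf w)\le B^{\ell+1}$.

It follows that $W$ contains no $\mathbf e_i$ with $i\in J$. Its orthogonal complement in $\mathbb R^J$ therefore lies in no coordinate hyperplane, and so contains a vector $\boldsymbol\theta$ with $\ell$ nonzero entries. The function $\langle\boldsymbol\theta,\cdot\rangle$ is constant on $\Gamma$. The choice of $\ell$ now gives (10).

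Partition $U$ into the nonempty level sets of $\langle\mathbf c,\cdot\rangle$, and let $\nu'$ be the restriction of $\nu$ to a smallest one. If $\mathbf R$ annihilates $\nu$, then its last $m-1$ columns annihilate $\nu'$. These columns are independent of $\mathbf c$. When $V(\mathbf c)>B$, the measure $\nu'$ has at most $B^{j-1}$ atoms. By (10) and the induction hypothesis,

$$\mathbb P(\mathbf R^T\nu=0)\le\frac\rho2\,D(2/\rho)^j\rho^{m-1}+D(2/\rho)^{j-1}\rho^{m-1}=D(2/\rho)^j\rho^m.$$

This proves (9). Taking $j=\lceil\sqrt{\log_2K}\rceil$ and $B=2^j$ gives (8). ∎

Theorem 3 does not say that any atom is isolated by the projection. For example, take $s=1$ and $U=\{\mathbf e_1,\dots,\mathbf e_K\}$, with $K$ much larger than $m2^m$. Then every atom collides with another, except with probability at most $K(1-2^{-m})^{K-1}$. The theorem shows that the colliding masses are nevertheless unlikely to cancel everywhere.

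We now return to the matrices of Section 2.2 and show that $\sqrt{\log K}$ is the correct order.

**Theorem 4.** *Let $s\ge1$.*

*(a) A nonzero finitely supported signed measure annihilated by every $\mathbf R\in A^{p\times m}$ has at least $q^{m(m-1)/2}$ atoms.*

*(b) If $p\ge2m$, there are disjoint nonempty sets $U^+,U^-$ of nonnegative integer vectors, with*

$$|U^+|=|U^-|\le(64m)^{2m}q^{4m^2},$$

*whose images under $\mathbf R^T$ agree as multisets for every $\mathbf R\in A^{p\times m}$.*

*Consequently, the least $m$ for which distributions with at most $K$ atoms are identifiable in all dimensions satisfies*

$$\big(\tfrac12-o(1)\big)\sqrt{\log_qK}\le m\le\big(\sqrt2+o(1)\big)\sqrt{\log_qK}\qquad(K\to\infty).$$

**Proof.** (a) Let $A'$ be $\{0,1\}$ if $q=2$, and $\{-1,0,1\}$ if $q=3$. We show by induction on $j$ that a nonzero measure annihilated by all matrices in $(A')^{p\times j}$ has at least $q^{j(j+1)/2}$ atoms. The case $j=0$ is trivial.

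For $j\ge1$, apply Lemma 2(a) with $\mathbf t=(1,q,\dots,q^{j-1})$. The form $f$ vanishes on a grid $S^p$ with $|S|=q^j$, so it has degree at least $q^j$ in some variable $i$. By Lemma 2(b), $V(\mathbf e_i)>q^j$.

Now take $\mathbf e_i$ as the first column. The restriction of the measure to each nonempty level set of $x_i$ is then annihilated by all matrices in $(A')^{p\times(j-1)}$. Summing the inductive bound over these level sets completes the induction.

For $s>1$, take $j=m$. For $s=1$, choose the first column to be the all-ones vector $\mathbf 1$. The column space then contains $(\mathbf 1+\mathbf c)/2$ for every other column $\mathbf c$. So all $\{0,1\}$ matrices with $m-1$ columns annihilate the measure, and we take $j=m-1$.

(b) We may assume that $p=2m$. Let $B=64mq^{2m}$, and consider the box $\{0,\dots,B-1\}^{2m}$. Each of the $q^{2m^2}$ matrices partitions this box into at most $(2mB)^m$ fibers. The total number of fibers is thus at most $B^{2m}/32^m$.

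For a subset of the box, record the number of its points in each fiber. Since

$$\log_2(B^{2m}+1)\le1+2m(6+5m)\le23m^2<32^m,$$

there are fewer than $2^{B^{2m}}$ possible records. Two distinct subsets therefore have the same record, and in particular the same size. Removing their common points gives $U^+$ and $U^-$.

For the last statement, the lower bound follows from (b). The upper bound follows by applying (a) to the difference of two distributions, which has at most $2K$ atoms. ∎

Part (b) also shows that (8) is optimal up to the value of $C$. The difference of the two counting measures is annihilated with probability one. The factor multiplying $\rho^m$ must therefore be at least $\rho^{-m}\ge e^{c\sqrt{\log K}}$.

The same order holds when each component has its own covariance matrix.

**Corollary 1.** *In the setting of Theorem 3, consider two distinct Gaussian mixtures, each with at most $K$ components and with arbitrary means and covariances. The probability that they have the same image under $\mathbf R^T$ is at most*

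$$2e^{C\sqrt{\log(2K)}}\rho^{\lfloor m/2\rfloor}.$$

*Conversely, for the matrices of Section 2.2, mixtures of at most $K$ spiked models $\mathcal N(\mathbf 0,\mathbf I+\mathbf v\mathbf v^T)$ are not identifiable when $p\ge2m$ and $K\ge(64m)^{2m}q^{4m^2}$.*

**Proof.** Inequality (8) also holds for measures on matrices with $p$ rows, with $\mathbf R^T$ acting on the left. Indeed, choose $\mathbf w$ such that $\mathbf M\mapsto\mathbf M\mathbf w$ is injective on the support, and apply (8) to the image measure.

Let $\nu$ be the difference of the two mixing measures on pairs $(\boldsymbol\mu,\boldsymbol\Sigma)$. The bound is trivial for $m=1$. Otherwise, split $\mathbf R=[\mathbf R',\mathbf R'']$ into two blocks with at least $\lfloor m/2\rfloor$ columns each.

Apply (8) with $\mathbf R'$ to the matrices $[\boldsymbol\mu,\boldsymbol\Sigma]$. Outside the failure event, we obtain a nonzero measure on pairs $(\mathbf R'^T\boldsymbol\mu,\mathbf R'^T\boldsymbol\Sigma)$. Restrict it to one value of the first component occurring in its support. Then apply (8) with $\mathbf R''$ to the transposed second component $\boldsymbol\Sigma\mathbf R'$.

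Outside both failure events, $\nu$ has a nonzero image under

$$(\boldsymbol\mu,\boldsymbol\Sigma)\mapsto(\mathbf R'^T\boldsymbol\mu,\ \mathbf R''^T\boldsymbol\Sigma\mathbf R').$$

This pair is a function of $(\mathbf R^T\boldsymbol\mu,\mathbf R^T\boldsymbol\Sigma\mathbf R)$, so the projected mixing measures differ. Distinct probability laws whose characteristic functions are entire and zero-free are linearly independent [9, Theorem 3.3]. This covers all Gaussian laws, including degenerate ones. Hence the projected mixtures differ.

For the converse, draw $\mathbf v$ uniformly from $U^+$ or from $U^-$. The two mixtures differ because $\mathbf v\mapsto\mathbf v\mathbf v^T$ is injective on nonnegative vectors. However, for every $\mathbf R$, the projected covariance $\mathbf R^T\mathbf R+(\mathbf R^T\mathbf v)(\mathbf R^T\mathbf v)^T$ has the same law in both cases. ∎

## 5 Worked examples

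The following cases are exact computations.

### 5.1 Two dense measurements

Let $s=1$ and $m=2$. Then $u=y_1+2y_2$, and $\xi$ is uniform on $\{\pm1,\pm3\}$. The polynomials in (2) are

$$h_1=\frac\xi5,\qquad h_2=\frac{\xi^2-5}{16},\qquad h_3=\frac{5\xi^3-41\xi}{144}.$$

For instance, $u^3h_3(\xi_1)$ is unbiased for $x_1^3$ in every dimension. By Theorem 2, fourth moments cannot be estimated at a dimension-free rate. A third measurement makes all orders up to seven available.

### 5.2 One sparse measurement

Let $s>1$ and $m=1$, so that $N=3$. All three kinds of behavior in Section 3.2 occur at consecutive orders.

At order two, the error is $O(1/n)$ by Theorem 1.

At order three, expanding $y^3$ shows that

$$s\,r_1\Big(1-\sum_{j\ge2}\frac{sr_j^2-1}{s-1}\Big)y^3$$

is unbiased for $x_1^3$. The sum has independent, bounded, centered terms, so the variance is $O(p)$ on the unit ball. Mixed third moments are covered by Theorem 1. Thus $\mathcal E_3(n,p)$ is of exact order $\min(1,p/n)$ for large $p$, and the bound in Theorem 2(a) cannot be improved in general.

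At order four, identification fails. The sets $\{\pm(1,2),\pm(2,-1)\}$ and $\{\pm(2,1),\pm(1,-2)\}$ have the same projection on every vector in $\{-1,0,1\}^2$. Their averages of $x_1^3x_2$ are $-3$ and $3$.

### 5.3 Two sparse measurements

Let $s>1$ and $m=2$. All moments up to order eight have dimension-free estimators. By Theorem 2, the same is true at order nine if and only if $s=3$. This is exactly the sparsity level at which the diagonal bias term of [1] disappears.

## 6 Conclusions

We have identified two limits that a finite alphabet places on compressive estimation. Sample moments can be estimated at a dimension-free rate exactly up to order $q^m-1$, apart from an explicit finite set of sparsity levels. Finite mixtures remain identifiable up to $q^{\Theta(m^2)}$ components. Both limits grow quickly with $m$, so they matter mainly for devices that take very few measurements of each sample.

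Several questions remain open. We have not determined the constant between $\frac12$ and $\sqrt2$ in Theorem 4, the exact moment threshold at exceptional $s$, or the precise growth of $\mathcal E_k$ with $p$ for general $k\ge q^m$. The constants in Section 4.1 were not optimized, and the results of Section 4.2 do not provide an efficient recovery algorithm.

## References

[1] F. Pourkamali-Anaraki, "Estimation of the sample covariance matrix from compressive measurements," *IET Signal Processing*, 2016. arXiv:1512.08887.

[2] P. Li, T. Hastie, and K. Church, "Very sparse random projections," in *Proc. ACM SIGKDD*, pp. 287–296, 2006.

[3] M. Azizyan, A. Krishnamurthy, and A. Singh, "Extreme compressive sampling for covariance estimation," arXiv:1506.00898.

[4] B. G. Bodmann, M. Ehler, and M. Gräf, "From low to high-dimensional moments without magic," arXiv:1601.07401.

[5] I. Botosaru and J. L. Powell, "Moments of random coefficients in short panels," arXiv:2608.31085.

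[6] V. Ya. Lin and A. Pinkus, "Fundamentality of ridge functions," *J. Approx. Theory*, vol. 75, 1993.

[7] P. Hermann and H. Holzmann, "Bounded support in linear random coefficient models: Identification and variable selection," arXiv:2107.03245.

[8] A. Heppes, "On the determination of probability distributions of more dimensions by their projections," *Acta Math. Acad. Sci. Hungar.*, vol. 7, pp. 403–410, 1956.

[9] R. Fraiman, L. Moreno, and T. Ransford, "A Cramér–Wold theorem for mixtures," arXiv:2410.22038.

[10] Y. W. Lee and M. Schetzen, "Measurement of the Wiener kernels of a non-linear system by cross-correlation," *Int. J. Control*, vol. 2, 1965.

[11] A. N. Sergeev and A. P. Veselov, "Deformed quantum Calogero–Moser problems and Lie superalgebras," *Comm. Math. Phys.*, vol. 245, 2004.

[12] M. A. Forbes, S. Ghosh, and N. Saxena, "Towards blackbox identity testing of log-variate circuits," in *Proc. ICALP*, 2018.

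[13] A. Alpers and D. G. Larman, "The smallest sets of points not determined by their X-rays," *Bull. London Math. Soc.*, 2015. arXiv:1406.0781.

[14] M. F. Atiyah and I. G. Macdonald, *Introduction to Commutative Algebra*. Addison-Wesley, 1969.

[15] B. A. Rogozin, "An estimate for concentration functions," *Theory Probab. Appl.*, vol. 6, 1961.

[16] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, vol. 47, 1988.
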